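# A Short Proof of the Approximation Bound for Example Selection by Smoothed Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retrieval-augmented translation needs a small set of examples that jointly cover the source sentence. Bouthors, Crego and Yvon (2024) measure this coverage with a function depending on a parameter $\lambda\in[0,1]$. For nonnegative weights, they show that a greedy down-weighting algorithm selecting $k$ examples reaches at least a fraction $(1+\lambda+\dots+\lambda^{k-1})/k$ of the optimum. We prove the same bound by a single induction: after its first choice, the algorithm runs on a rescaled instance of the same problem. The proof uses no submodularity, no marginal gains and no external inequality.

**Résumé.** Bouthors, Crego et Yvon (2024) montrent que, pour des poids positifs ou nuls et $\lambda\in[0,1]$, un algorithme glouton choisissant $k$ exemples atteint au moins une fraction $(1+\lambda+\dots+\lambda^{k-1})/k$ de la couverture lissée optimale. Nous retrouvons cette borne par une seule récurrence, sans recours à la sous-modularité.

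**Keywords:** Translation Memories, Example Selection, Coverage, Greedy Algorithms, Approximation.

## 1 Introduction

Many translation systems condition their output on examples retrieved from a translation memory. When several examples are used, they should complement one another, since a near copy of an example already chosen brings little new information. A common strategy is to choose them one at a time, discounting after each choice the words or $n$-grams that have just been covered (Agrawal et al., 2023).

Bouthors et al. (2024) give a guarantee for this strategy. They define a *smoothed weighted coverage*, with nonnegative weights and a discount $\lambda\in[0,1]$. They then prove that their version of the algorithm, when it selects $k$ examples, is within a factor $(1+\lambda+\dots+\lambda^{k-1})/k$ of the optimum, and that this factor cannot be improved. Their proof goes through the submodularity of the objective, three further lemmas and Chebyshev's sum inequality. How much of this does the bound require?

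Our contribution is a self-contained proof of the same theorem that examines only the first round of the algorithm. The first example is worth at least the average member of any competing set. The remaining rounds solve a smaller instance whose weights have shrunk by a factor no worse than $\lambda$. Induction on $k$ then gives the exact constant (Section 4).

## 2 Related Work

Discounting features that are already covered is an established way to select translation data. Biçici and Yuret (2011) use it in their feature decay algorithms, and Kirchhoff and Bilmes (2014) study such selection methods as submodular optimization. Agrawal et al. (2023) apply it to in-context examples. We analyze the variant with a linear score formulated by Bouthors et al. (2024).

The objective also appears in social choice, as a sum of ordered weighted averages with geometric coefficients. Skowron et al. (2016) show that it is submodular, so the standard greedy algorithm achieves the ratio $1-1/e$ of Nemhauser et al. (1978). That algorithm maximizes the true marginal gain in each round. The one considered here maximizes a cheaper score and needs its own analysis.

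The closest work is Theorem 1 of Bouthors et al. (2024, Appendix C.2), whose proof is the only earlier one we know. We keep two of its observations: coverage is at most the plain sum of the weights, and one round shrinks scores by a factor no worse than $\lambda$. Two other ideas are classical. Comparing a greedy choice with the average member of a competing set is standard in greedy analyses (Nemhauser et al., 1978). Swapping adjacent terms is the usual argument for the rearrangement inequality (Hardy et al., 1952, Chapter X).

## 3 Selecting Examples from a Translation Memory

### 3.1 Definitions

An *instance* consists of a finite set $T$ of candidate examples and of weights $v^{(n)}(y)\ge 0$, for $y\in T$ and $1\le n\le N$. The index $n$ stands for an *aspect* of the source sentence, such as a word or an $n$-gram. We say that $y$ *covers* $n$ if $v^{(n)}(y)>0$. Throughout, $\lambda\in[0,1]$ is fixed and $\lambda^0=1$.

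**Definition 1 (Smoothed weighted coverage).** Let $S\subseteq T$ have $m$ elements, and let $u_1\ge\dots\ge u_m$ be their weights on aspect $n$. This aspect contributes
$$u_1+\lambda u_2+\dots+\lambda^{m-1}u_m$$
to the coverage of $S$. The coverage $f(S)$ is the sum of these $N$ contributions.

**Definition 2 (Mass).** The mass of a candidate is $s(y)=\sum_n v^{(n)}(y)$, and the mass of a set is $s(S)=\sum_{y\in S}s(y)$.

In Definition 1, the largest weight has coefficient $1$ and all coefficients lie in $[0,1]$. Hence
$$s(y)\le f(S)\le s(S)\qquad\text{for all } y\in S. \tag{1}$$

### 3.2 Maximizing coverage

The following procedure is Algorithm 2 of Bouthors et al. (2024).

> **Algorithm 1: Greedy selection with down-weighting**
>
> **Data:** an instance and an integer $k$ with $1\le k\le|T|$.
>
> Start with $Z=\emptyset$ and $W=(1,\dots,1)\in\mathbb R^N$. Repeat $k$ times:
>
> 1. Add to $Z$ a candidate $z\in T\setminus Z$ maximizing $\sum_n W_n\,v^{(n)}(z)$.
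> 2. Multiply $W_n$ by $\lambda$ for every aspect $n$ covered by $z$.
> 3. If $\lambda=0$ and $W=(0,\dots,0)$, reset $W$ to $(1,\dots,1)$.
>
> **Result:** $Z$.

Ties in step 1 may be broken arbitrarily.

## 4 Bounding the Approximation Error

Write
$$c_k=\frac{1+\lambda+\dots+\lambda^{k-1}}{k}.$$

**Theorem 1 (Bouthors et al., 2024).** *Assume that the weights are nonnegative, $\lambda\in[0,1]$ and $1\le k\le|T|$. Let $Z$ be any output of Algorithm 1. Then every $S\subseteq T$ with $|S|=k$ satisfies*
$$f(Z)\ \ge\ c_k\,s(S)\ \ge\ c_k\,f(S).$$
*In particular, $f(Z)\ge c_k\max_{|S|=k}f(S)$.*

The ratio $c_k$ increases from $1/k$ at $\lambda=0$ to $1$ at $\lambda=1$. Appendix A follows the proof on a small instance, and Appendix B recalls why the ratio is tight.

*Proof.* The second inequality is (1). We prove the first by induction on $k$, for all instances at once.

Let $z$ be the first example selected. Since $W=(1,\dots,1)$ in the first round, $z$ has the largest mass in $T$, so $s(z)\ge s(S)/k$. As $f(Z)\ge s(z)$ by (1), this settles the cases $k=1$ and $\lambda=0$, where $c_k=1/k$. Assume now that $k\ge2$ and $\lambda>0$, so that no reset occurs.

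Build a new instance on $T\setminus\{z\}$ by multiplying by $\lambda$ all weights on the aspects covered by $z$. Denote its coverage and mass by $f'$ and $s'$. This rescaling has the same effect on scores as the first update of $W$, and it keeps positive weights positive. Rounds $2,\dots,k$ are therefore a run of Algorithm 1 on the new instance, with output $Z'=Z\setminus\{z\}$. Moreover,
$$f(Z)\ \ge\ s(z)+f'(Z'). \tag{2}$$
To check this, fix an aspect $n$, and let $u_1\ge\dots\ge u_{k-1}$ be the original weights of $Z'$ on it.

- If $z$ does not cover $n$, its zero weight can be ranked last, and $n$ contributes equally to both sides.
- Otherwise, $n$ contributes $v^{(n)}(z)+\lambda u_1+\dots+\lambda^{k-1}u_{k-1}$ to the right side. Its contribution to the left side is obtained by moving $v^{(n)}(z)$ past each larger $u_j$ in turn. Each swap gives the larger coefficient to the larger weight, so the sum cannot decrease.

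Now delete one element from $S$, choosing $z$ if $z\in S$. This leaves a set $S'\subseteq T\setminus\{z\}$ of size $k-1$. The deleted element has mass at most $s(z)$, and the rescaling multiplies each weight by $\lambda$ or $1$. Thus $s'(S')\ge\lambda\,(s(S)-s(z))$.

Put $q=\lambda c_{k-1}\le1$. By (2) and the induction hypothesis $f'(Z')\ge c_{k-1}\,s'(S')$,
$$
\begin{aligned}
f(Z)&\ \ge\ s(z)+q\,\bigl(s(S)-s(z)\bigr)\\
&\ =\ (1-q)\,s(z)+q\,s(S)\\
&\ \ge\ \frac{1+(k-1)q}{k}\,s(S)\ =\ c_k\,s(S).
\end{aligned}
$$
The last line uses $s(z)\ge s(S)/k$ and $(k-1)q=\lambda+\dots+\lambda^{k-1}$. ∎

## 5 Discussion

**Comparison with the original proof.** Bouthors et al. (2024) proceed in five steps:

1. They establish that $f$ is submodular (their Appendix C.1).
2. They deduce an upper bound on the optimum (their Lemma 2).
3. They compare the marginal gain of each round with its score (their Lemma 3).
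4. They sort an optimal set and match its members with the rounds (their Lemma 4).
5. They apply Chebyshev's sum inequality.

Here the first two steps reduce to (1), which is read off the definition. The third is replaced by (2), which concerns only the first round, where $W$ is constant. It needs no count of how often each aspect has been covered. The last two steps disappear, because the induction produces $c_k$ directly.

**Role of the mass.** The induction compares $Z$ with $s(S)$ rather than $f(S)$. Mass is additive, so the effect of deleting an element of $S$ is immediate. This stronger form of the bound is implicit in the original argument.

**Role of the reset.** After a reset, the score of a candidate can exceed its marginal gain. With $\lambda=0$, one aspect and two candidates of weight $1$, the second choice has score $1$ and gain $0$. A round-by-round comparison must therefore treat resets separately. In our proof they never arise, since the first choice alone settles $\lambda=0$.

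## 6 Conclusion

We have reproved the guarantee of Bouthors et al. (2024) for all nonnegative weights, all $\lambda\in[0,1]$, all $1\le k\le|T|$ and any tie-breaking rule. The argument removes the first example, rescales the instance and applies induction.

The tight instance of Appendix B places weights $1/k$ and $1$ on the same aspect. A natural next question is how much the ratio improves when the positive weights on each aspect are close to one another.

## A Illustration

Take $\lambda=1/2$, $k=2$ and three candidates.

| Candidate | Weights | Mass | Rescaled weights |
|---|---|---|---|
| $z$ | $(2,2,0)$ | $4$ | (removed) |
| $y$ | $(3,0,0)$ | $3$ | $(3/2,0,0)$ |
| $x$ | $(0,0,1)$ | $1$ | $(0,0,1)$ |

The algorithm selects $z$ and then $y$. The first aspect contributes $3+\tfrac12\cdot2=4$ to the left side of (2). It contributes only $2+\tfrac12\cdot3=3.5$ to the right side, where $z$ is ranked first. For the heaviest pair $S=\{z,y\}$, the proof reads
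$$f(Z)=6\ \ge\ 4+\tfrac12\,(7-4)=5.5\ \ge\ \tfrac34\cdot7=c_2\,s(S).$$

## B Complements

### B.1 Tightness

For completeness, we recall the construction of Bouthors et al. (2024), taking $N=k$. There are $2k$ candidates. Each of $a_1,\dots,a_k$ has weight $1/k$ on every aspect. Each $e_i$, for $1\le i\le k$, has weight $1$ on aspect $i$ and $0$ elsewhere.

As long as only candidates $a_i$ have been chosen, the coordinates of $W$ are equal, including after a reset. All remaining candidates then tie, so the algorithm may return $Z=\{a_1,\dots,a_k\}$, with $f(Z)=1+\lambda+\dots+\lambda^{k-1}$. The set $\{e_1,\dots,e_k\}$ has coverage $k$, which is optimal by (1). The ratio is exactly $c_k$.

### B.2 Sign of the weights

Bouthors et al. (2024) define $f$ for real weights, but their proofs and coverage scores use nonnegative ones. This assumption is necessary. Take $\lambda<1$, $k=2$, one aspect and two candidates of weight $-1$. The only feasible set is $Z=T$. Since $f(Z)<0$ and $c_2<1$, we have $f(Z)<c_2\,f(Z)$, and the bound fails.
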